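# Exact Stability Exponents of Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability-based risk bounds for Iterative Hard Thresholding (IHT) either treat the selected support as arbitrary or impose a margin condition that freezes it. We determine how much the support actually moves when one training sample is redrawn. For every well-conditioned noisy Gaussian linear model with sparsity level $k$ and dimension $p$ proportional to the sample size $n$, we show that: 1) after any fixed number $t$ of iterations, $\Theta(n^{1-2^{-t}})$ selected features change, so the stability exponent is halved at each step; 2) for mini-batch IHT with a shared random seed, the same law holds with constants independent of $t$, and a constant fraction of the support has changed after $\log_2\log n$ iterations; and 3) for isotropic features and a spread-out signal, the risk after a fixed number of full-batch iterations nevertheless fluctuates by only $\tilde O(n^{-1/2})$. The first two results extend to a broad class of thresholding operators with a jump.

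## 1 Introduction

Sparsity-constrained learning seeks a $k$-sparse vector $w\in\mathbb R^p$ with small risk $F(w)=\mathbb E\,\ell(w;\xi)$, given the empirical risk $F_S$ of an i.i.d. sample $S=\{\xi_i\}_{i=1}^n$. A standard solver is IHT [1, 2]:
$$
w_{t+1}=\mathrm H_k\big(w_t-\eta\nabla F_S(w_t)\big),\qquad w_0=0,
$$
where $\mathrm H_k$ keeps the $k$ entries of largest magnitude.

### 1.1 Problem and motivation

Yuan and Li [3] bound the risk of IHT through algorithmic stability, and identify the data-dependent support as the main obstacle. They handle it in two ways. The first is a union bound over all supports. The second is *IHT-stability*: along the run of IHT on $F$, the $k$-th and $(k+1)$-th largest magnitudes stay $\varepsilon_k$ apart. Under a sample-size condition that scales as $\varepsilon_k^{-2}\log p$, the empirical support then equals a deterministic set with high probability.

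Neither argument measures how the support responds to the data once it is free to move. We therefore ask:

> *How many of the features selected by $t$ steps of IHT change when one training sample is redrawn?*

Suppose $k\asymp p\asymp n$. The entries being thresholded have size $n^{-1/2}$, and one sample moves each by about $1/n$. So about $\sqrt n$ entries should cross the threshold, and one might expect a well-conditioned iteration to keep the discrepancy at that level. This is correct for $t=1$ and false for every fixed $t\ge2$.

### 1.2 Overview of our work and main results

The successive counts are $n^{1/2},n^{3/4},n^{7/8},\dots$. A perturbation of norm $\rho$ pushes a fraction of order $\rho$ of the entries across the threshold. Each of these jumps by order $n^{-1/2}$, so the perturbation after thresholding has norm of order $\sqrt\rho$. The next gradient step spreads it over all coordinates, and the process repeats.

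The difficulty is that every step reuses the same data. The perturbation could therefore be correlated with the $o(p)$ entries near the threshold. We show that each step exposes fresh Gaussian randomness in two directions, one at the scale of the iterate and one at the scale of the perturbation. Table 1 lists the results.

| Result | Algorithm | Horizon | Conclusion |
|---|---|---|---|
| Theorem 1 | Full batch | fixed $t$ | $\Theta(k\,n^{-2^{-t}})$ features change |
| Theorem 2 | Mini-batch, shared seed | $t\le n^{1/3}$ | the same, uniformly in $t$ |
| Corollary 1 | Both | as above | test loss changes by $\Theta(n^{-2^{-t-1}})$ |
| Theorem 3 | Full batch | fixed $t$ | risk fluctuates by $\tilde O(n^{-1/2})$ |

*Table 1. The first three rows describe the effect of redrawing one sample.*

### 1.3 Paper organization

Section 2 covers earlier work. Section 3 states the stability laws and Section 4 the concentration of the risk. Sections 5 and 6 discuss their scope. Full proofs are in the appendices.

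## 2 Related Work

**Stability of sparse learning.** Stability is a classical route to generalization [4], including for stochastic gradient methods coupled through their random seed [5]. Xu, Caramanis and Mannor [6] show that sparsity conflicts with uniform stability, using worst-case data with duplicated features. Distribution-dependent $L_q$-stability is applied to sparse estimation in [7], and stability–accuracy trade-offs for sparse means are studied in [8]. We know of no earlier determination of the stability of IHT on typical data when its support is not frozen.

**IHT-style algorithms.** Recovery by IHT in the proportional Gaussian regime is analyzed in [9], and stochastic IHT in [10]. Our class of operators is adapted from Liu and Barber [11]. They prove that no continuous $k$-sparse thresholding operator can guarantee, in the worst case, an objective value matching that of sparser competitors.

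**Chaos in threshold dynamics.** Square-root growth of perturbations is a known mechanism in networks of binary neurons. It appears in the mean-field analysis of van Vreeswijk and Sompolinsky [12]. It is proved in [13] for sign networks with independent weights in each layer. In IHT, a single symmetric matrix is reused and the threshold depends on the data.

**Gaussian conditioning.** We use the conditioning method of [14, 15]. It has yielded finite-sample state evolution for Lipschitz updates [16], and limit theorems are available for discontinuous ones [17, 18]. A limit theorem does not answer our question, because at fixed $t$ the two runs coincide in the limit.

## 3 Stability Exponents of IHT

### 3.1 Preliminaries

We use the loss $\ell(w;x,y)=\frac12(y-w^\top x)^2$ and fix an arbitrary constant $K\ge2$.

**Assumption 1.** The data satisfy $x\sim N(0,\Sigma)$ and $y=\tilde w^\top x+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2)$ independent of $x$. The eigenvalues of $\Sigma$ and the numbers $\sigma,\eta,p/n$ lie in $[1/K,K]$. Moreover, $k/p\in[1/K,1-1/K]$ and $\|\tilde w\|\le K$.

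The vector $\tilde w$ may be sparse or dense. For $z\in\mathbb R^p$, let $J(z)$ index the $k$ largest magnitudes, with ties broken by index. Let $\tau(z)$ be the $(k+1)$-th largest magnitude.

**Definition 1 (Thresholding with a jump).** Let $\psi:[1,\infty)\to[0,1-1/K]$ satisfy $|\psi(a)-\psi(b)|\le K|a-b|^{1/2}$. With $\tau=\tau(z)$, define
$$
\Psi(z)_j=\big(z_j-\operatorname{sign}(z_j)\,\tau\,\psi(|z_j|/\tau)\big)\,\mathbf 1\{j\in J(z)\},
$$
and set $\Psi(z)=z$ if $\tau=0$.

The choice $\psi=0$ gives $\mathrm H_k$. The choice $\psi(a)=(a-\sqrt{a^2-1})/2$ gives reciprocal thresholding [11]. We study
$$
z_{t+1}=w_t-\frac\eta n\sum_{i=1}^n\omega_{t,i}\nabla\ell(w_t;\xi_i),\qquad w_{t+1}=\Psi(z_{t+1}),\qquad w_0=0.
$$
In the *full-batch* algorithm, all weights equal $1$. In the *mini-batch* algorithm, $\omega_{0,i}=1$, so the first step sees every sample. Its later weights are independent, equal to $1/q$ with probability $q$ and to $0$ otherwise.

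Let $S'$ be obtained by replacing the first $m$ samples with independent copies, where $1\le m\le n/\log n$. Primes denote the run on $S'$ with the same weights. Write $J_t=\operatorname{supp}(w_t)$.

### 3.2 The exponent halves at every iteration

**Theorem 1.** *Consider the full-batch algorithm under Assumption 1. For every $T\ge1$ and $\delta\in(0,1)$ there are $C,n_0$, depending only on $K,T,\delta$, such that the following holds for $n\ge n_0$. With probability at least $1-\delta$, for all $1\le t\le T$,*
$$
\frac{|J_t\triangle J_t'|}{k}\quad\text{and}\quad\|w_t-w_t'\|^2\quad\text{both lie in}\quad\left[\frac1C\Big(\frac mn\Big)^{2^{-t}},\ C\Big(\frac mn\Big)^{2^{-t}}\right].\tag{1}
$$

*Proof in sketch.* We reveal the data only through the matrix–vector products that the two runs request. If the next iterate and the rescaled difference have a nondegenerate conditional covariance, thresholding takes the square root of the difference (Lemmas 3 and 4). Nondegeneracy comes from features that neither run has selected before. Some enter the first run and some enter only the second, giving two directions outside the span of all earlier iterates. See Appendix B.2. ∎

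**Remark 1.** For $m=1$, letting $T$ grow slowly enough gives $n^{1-o(1)}$ changed features. In contrast, if $\Psi$ is replaced by soft thresholding at a fixed level, inequality (A.4) gives $\|w_t-w_t'\|^2=O(\log n/n)$ for every fixed $t$.

**Implication for IHT-stable risks.** The example in [3, Section 3.3] has $\Sigma=I$, $\eta\in(0,1)$ and a gap $\bar\varepsilon$ after the $k$-th largest magnitude of $\tilde w$. Its population run has margin $\eta\bar\varepsilon$ and never changes support after the first step. Theorem 1 still applies, even when the margin is an arbitrarily large constant multiple of the coordinatewise sampling noise $n^{-1/2}$.

### 3.3 A law uniform in time for mini-batch IHT

**Theorem 2.** *Consider the mini-batch algorithm under Assumption 1. Suppose that $q\in[1/K,1-1/K]$, $\eta\le1/\lambda_{\max}(\Sigma)$ and $qn\ge C_0k\log(ep/k)$, where $C_0$ is a sufficiently large absolute constant. For every $\delta\in(0,1)$ there are $C,n_0$, depending only on $K,\delta$, such that for $n\ge n_0$, with probability at least $1-\delta$, statement (1) holds for all $1\le t\le n^{1/3}$.*

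*Proof in sketch.* The batches are shared, so they create no difference between the runs. They do move the residuals out of the span of earlier residuals, by an amount that does not decay with $t$. This replaces the unused features in the proof of Theorem 1. See Appendix B.2. ∎

**Remark 2.** For $m=1$, the fraction of changed features is $o(1)$ if $\log_2\log n-t\to\infty$. It is $\Theta(1)$ throughout $\log_2\log n\le t\le n^{1/3}$. The transition time is thus determined up to an additive constant, even if each batch omits only 1% of the data.

**Corollary 1.** *Take $m=1$ and a fresh test point $\xi$. In the setting of either theorem, with the same horizon and probability,*
$$
\mathbb E_\xi\big|\ell(w_t;\xi)-\ell(w_t';\xi)\big|=\Theta\big(n^{-2^{-t-1}}\big).
$$

## 4 Concentration of the Risk

The instability changes which features are selected, but it leaves the quality of the fit almost unchanged.

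**Theorem 3.** *Consider full-batch IHT ($\Psi=\mathrm H_k$) under Assumption 1, with $\Sigma=I$ and $\|\tilde w\|_\infty\le n^{-1/2}\log n$. For each fixed $t$ there are deterministic numbers $\phi_t,\hat\phi_t$, depending on $n$ and the instance, and a constant $C=C(K,t)$ such that, with probability $1-o(1)$,*
$$
|F(w_t)-\phi_t|+|F_S(w_t)-\hat\phi_t|\le n^{-1/2}\log^Cn .
$$

*Proof in sketch.* We couple IHT to a process with independent coordinates that shares its fresh Gaussian vectors. Under this coupling, errors pass between coordinates only through finitely many inner products and thresholds. The number of disagreeing coordinates therefore stays $\tilde O(\sqrt n)$. See Appendix B.4. ∎

**Remark 3.** For example, after three steps one redrawn sample changes individual test losses by order $n^{-1/16}$ on average. Redrawing the entire sample changes the risk and the generalization gap by only $\tilde O(n^{-1/2})$.

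## 5 Discussions

**Comparison with support stability.** Our results are consistent with [3, Theorem 2]. Under Assumption 1 any population margin is $O(k^{-1/2})$, so $n\varepsilon_k^2=O(1)$, while that theorem needs this quantity to grow with $\log p$. Theorem 1 shows that no constant value of $n\varepsilon_k^2$ stops the amplification.

**Comparison with weaker notions of stability.** Worst-case instability [6] leaves open that IHT is stable on average. Corollary 1 bounds from below every stability parameter that dominates the mean absolute loss difference, including $L_q$-stability [7]. For mini-batch IHT, such parameters are bounded away from zero after $\log_2\log n$ steps.

**The role of the jump.** Partial shrinkage does not help, since all operators in Definition 1 have the same exponents. Making a $k$-sparse operator continuous forfeits the worst-case optimization guarantee [11].

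## 6 Conclusions

In the proportional Gaussian regime, each iteration of IHT halves its stability exponent. The results are asymptotic, and the constants in Theorem 1 deteriorate quickly with $T$. We do not determine the stability of the limit point of full-batch IHT. That question remains open, as do the cases of $k=o(p)$ and non-Gaussian designs.

## Appendix A. Some auxiliary lemmas

We write $P_U$ for the orthogonal projection onto $U$, and $P_U^\perp=I-P_U$. Unnumbered positive constants $c,C$ may change from line to line.

**Lemma 1 (Gaussian conditioning [14, 15]).** *Let $A$ have i.i.d. $N(0,1/n)$ entries. Reveal finitely many products $Au$ and $A^\top r$, where each query is determined by earlier answers and by randomness independent of $A$. Let $U$ and $V$ be the spans of the queried vectors $u$ and $r$. Then $\bar A=A-P_V^\perp AP_U^\perp$ is determined by what has been revealed. Conditionally, $A$ has the law of $\bar A+P_V^\perp\tilde AP_U^\perp$, where $\tilde A$ is an independent copy of $A$.*

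Note that $\|\bar A\|\le2\|A\|$.

**Lemma 2 (Concentration [19, 20]).**

*(i) If $G$ is an $a\times b$ standard Gaussian matrix, then with probability at least $1-2e^{-s^2/2}$, every unit vector $x$ satisfies $\big|\|Gx\|-\sqrt a\big|\le\sqrt b+s$.*

*(ii) If $\varphi$ is a convex $\lambda$-Lipschitz function of independent variables in $[0,K]$, then $\mathbb P(|\varphi-\operatorname{med}\varphi|>s)\le4e^{-s^2/(4K^2\lambda^2)}$.*

We also use an elementary implication, along with its version with the indices exchanged. For a unit vector $\gamma\in\mathbb R^2$,
$$
x\ge c|\gamma_1|\ \text{ and }\ x\ge c|\gamma_2|-C|\gamma_1|\quad\Longrightarrow\quad x\ge c',\tag{A.1}
$$
where $c'>0$ depends only on $c$ and $C$.

## Appendix B. Proofs of Main Results

### B.1 Two key lemmas

Fix $\rho\in(0,1]$ and an index set $\mathcal I\subseteq[p]$. For a matrix $[z,v]\in\mathbb R^{p\times2}$, put $z'=z+\rho v$. Let $J,\tau$ and $J',\tau'$ be the selected sets and thresholds of $z$ and $z'$. Call $[z,v]$ *regular*, with constants $c,C$, if:

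- **(a)** $c\le\tau,\tau'\le C$;
- **(b)** $|J\triangle J'|\le Cp\rho$ and $\|\Psi(z)-\Psi(z')\|^2\le Cp\rho$;
- **(c)** $|\mathcal I\cap(J'\setminus J)|\ge cp\rho$, $\ |\mathcal I\cap J|\ge cp$ and $|\mathcal I\setminus(J\cup J')|\ge cp$.

**Lemma 3.** *Let $L\ge K$ and $|\mathcal I|\ge p/L$. Let $\hat Z=[\hat z,\hat v]$ have independent Gaussian rows whose common covariance has eigenvalues in $[1/L,L]$, and suppose $\|\mathbb E\hat Z\|_F^2\le Lp$. Then with probability at least $1-C\rho^{-1}e^{-cp\rho}$, every matrix within Frobenius distance $c\rho$ of $\hat Z$ is regular. All constants depend only on $L$.*

*Proof.* We use two facts about the rows.

- **(F1)** The densities of $\hat z_j$, of $\hat z_j+\rho\hat v_j$, and of $\hat z_j$ given $\hat v_j$ are at most $\sqrt L$.
- **(F2)** At least half the rows in $\mathcal I$ have a mean of squared norm at most $2L^2$. On any bounded set, their densities are bounded below by a constant depending only on $L$ and that set.

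Every count of rows of $\hat Z$ below is a sum of independent indicators. We bound its mean from above or below by a number that is at least $cp\rho$. By Chernoff's inequality, the count obeys the same bound up to a factor $2$, except with probability $e^{-cp\rho}$. There are $O(1/\rho)$ such counts.

*Step 1: thresholds.* By (F1), for a small constant $c_1\in(0,1)$, at most $p/(2K)$ entries of $\hat z$ have magnitude at most $2c_1$. The same holds for $\hat z+\rho\hat v$. Put $h=c_1\rho/8$, and let $[z,v]$ be any matrix within distance $h$ of $\hat Z$. Since $p-k\ge p/K$, we get $\tau,\tau'\ge c_1$.

Except with probability $e^{-p}$, we have $\|\hat Z\|_F^2\le Cp$. Hence $\|z\|^2+\|v\|^2\le Cp$, and $\tau,\tau'\le C_1$ for a constant $C_1$. This proves (a).

By (F2), at least $cp$ indices of $\mathcal I$ have $\hat z_j\ge C_1+1$, and these lie in $J$. At least $cp$ indices of $\mathcal I$ have $|\hat z_j|,|\hat v_j|\le c_1/4$, and these lie outside $J\cup J'$. This proves the last two parts of (c).

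*Step 2: two uniform counts.* For $s\in[0,C_1]$, let $\mathcal N(s)$ be the set of $j$ for which $s$ lies between $|z_j|$ and $|z_j'|$, endpoints included. Choose a grid point $\hat s\in h\mathbb Z\cap[0,C_1]$ within $h$ of $s$. Every $j\in\mathcal N(s)$ satisfies
$$
\big||\hat z_j|-\hat s\big|\le\rho(|\hat v_j|+1).
$$
By (F1), the expected number of such indices is at most $C\rho\sum_j(\mathbb E|\hat v_j|+1)\le Cp\rho$. Therefore
$$
|\mathcal N(s)|\le C_2p\rho\qquad\text{for all }s\in[0,C_1].\tag{A.2}
$$

Next fix a constant $b\ge0$. By (F2), for each grid point $\hat s$, at least $2c(b)ph$ indices of $\mathcal I$ have $\hat z_j\in[\hat s,\hat s+h)$ and $\hat v_j\in[b+1,b+2]$, where $c(b)>0$. An open interval $Q\subseteq[0,C_1]$ of length $|Q|\ge8h$, shortened by $h$ at both ends, contains at least $|Q|/(2h)$ grid cells. So every such $Q$ satisfies
$$
\#\{j\in\mathcal I: z_j\in Q,\ v_j\ge b\}\ge c(b)\,p\,|Q|.\tag{A.3}
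$$
We use this for $b=0$ and for $b=C_3+1$, where $C_3=1+3C_2/c(0)$.

*Step 3: the upper count.* If $\tau'\le\tau$, every $j\in J\setminus J'$ has $|z_j'|\le\tau\le|z_j|$, so $J\setminus J'\subseteq\mathcal N(\tau)$. Otherwise $J'\setminus J\subseteq\mathcal N(\tau')$. Since $|J|=|J'|$, (A.2) gives $|J\triangle J'|\le2C_2p\rho$.

*Step 4: the lower count.* Let $Q$ be the open interval between $\tau$ and $\tau'$. Any $j$ with $z_j\in Q$ belongs to $J\triangle J'$ or to $\mathcal N(\tau')$, so there are at most $3C_2p\rho$ such indices. Either $|Q|<8h$ or (A.3) applies with $b=0$. In both cases $|\tau-\tau'|\le C_3\rho$.

Now apply (A.3) with $Q=(\tau-c_1\rho,\tau)$ and $b=C_3+1$. It gives $cp\rho$ indices of $\mathcal I$ with $0<z_j<\tau$ and $z_j'>\tau+C_3\rho\ge\tau'$. These lie in $J'\setminus J$, which completes (c).

*Step 5: the distance.* Put $d_j=|\Psi(z)_j-\Psi(z')_j|$. On $J\triangle J'$ we have $d_j\le C_1+\rho|v_j|$. On $J\cap J'$, if $z_j$ and $z_j'$ have opposite signs, then $d_j\le|z_j|+|z_j'|=\rho|v_j|$. If their signs agree, then
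$$
d_j\le\rho|v_j|+|\tau-\tau'|+C_1K\left|\frac{|z_j|}{\tau}-\frac{|z_j'|}{\tau'}\right|^{1/2}\le\rho|v_j|+C_3\rho+C\sqrt{\rho(|z_j|+|v_j|)}.
$$
Summing squares gives $\sum_jd_j^2\le Cp\rho$, which completes (b). ∎

Conditioning makes the rows dependent, and the next lemma allows for this. Put $\Pi=[\Sigma^{1/2},0]\in\mathbb R^{p\times(p+1)}$.

**Lemma 4.** *Let $L\ge K$, $|\mathcal I|\ge p/L$ and $\rho\in[n^{-1/2},1]$. Let $Z=M+\eta\Pi P_U^\perp G$, where $M$ and $U$ are fixed, $\|M\|_F^2\le Lp$ and $\dim U\le3n^{1/3}$. Suppose $G$ has i.i.d. $N(0,\Gamma)$ rows, with the eigenvalues of $\Gamma$ in $[1/L,L]$. Then for large $n$, $Z$ is regular except with probability $e^{-c\sqrt n}$. All constants depend only on $L$.*

*Proof.* The matrix $E=\eta\Pi P_UG$ is independent of $Z$. The sum $\hat Z=Z+E$ has the law of $M+G_1+G_2$, where $G_1,G_2$ are independent centered Gaussian matrices with covariances $\eta^2K^{-1}I\otimes\Gamma$ and $\eta^2(\Sigma-K^{-1}I)\otimes\Gamma$.

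Except with probability $e^{-p}$, we have $\|G_2\|_F^2\le Cp$. Condition on $G_2$ and apply Lemma 3 with a larger $L$. Except with probability $e^{-c\sqrt n}$, every matrix within $c\rho$ of $\hat Z$ is regular.

The matrix $E$ is the image of $2\dim U$ independent standard normals under a linear map of bounded norm. With probability at least $n^{-5\dim U}$, all of them are at most $n^{-2}$ in magnitude, and then $\|E\|_F\le c\rho$. By independence,
$$
\mathbb P(Z\text{ is not regular})\cdot n^{-5\dim U}\le e^{-c\sqrt n}.
$$
Since $\dim U\cdot\log n=o(\sqrt n)$, the claim follows. ∎

### B.2 Proofs of Theorems 1 and 2

In the mini-batch case, set $T=\lfloor n^{1/3}\rfloor$. Constants depend on $K$ and $\delta$. In the full-batch case only, they may also depend on $T$. Throughout, $n$ is large.

**Representation.** Pool the $n+m$ samples into a matrix $A$ with rows $(\Sigma^{-1/2}x_i,\varepsilon_i/\sigma)/\sqrt n$. Its entries are i.i.d. $N(0,1/n)$. Its rows form three blocks: $A_{\rm old}$ (only in $S$), $A_{\rm new}$ (only in $S'$) and $A_{\rm com}$ (common to both).

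Let $D_t,D_t'$ be the diagonal matrices of weights, with zeros on the rows absent from the respective sample. Put
$$
u_t=\big(\Sigma^{1/2}(\tilde w-w_t),\sigma\big),\qquad r_t=D_tAu_t,
$$
and define $u_t',r_t'$ likewise. Then $z_{t+1}=w_t+\eta\Pi A^\top r_t$.

Round $t$ reveals first $Au_t$ and $Au_t'$, then the weights $\omega_t$, and finally $A^\top r_t$ and $A^\top r_t'$. Let $U_t$ be the span of $\{u_s,u_s'\}_{s\le t}$ and $V_t$ the span of $\{r_s,r_s'\}_{s\le t}$, with $V_{-1}=\{0\}$. Define
$$
\rho_*=\sqrt{\frac{m+\log n}{n}},\qquad\rho_0=\sqrt{\frac mn},\qquad\rho_t=\min\{1,\|w_t-w_t'\|\}\quad(t\ge1),
$$
$$
W_t=\Big[w_t,\frac{w_t'-w_t}{\rho_t}\Big],\qquad R_t=\Big[r_t,\frac{r_t'-r_t}{\rho_t}\Big],\qquad\Gamma_t=R_t^\top P_{V_{t-1}}^\perp R_t .
$$

**Step 1: a global event.** We claim that on an event $\mathcal E$ of probability at least $1-\delta/2$, the following hold for all $t\le T$.

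- **(E1)** $\|A\|\le C$, $\ \|A_{\rm com}u_0\|\ge c$ and $c\rho_0\le\|r_0'-r_0\|\le C\rho_0$.
- **(E2)** $\|A_{\rm new}u_t\|\le2\rho_*\|u_t\|$ and $\|A_{\rm old}u_t'\|\le2\rho_*\|u_t'\|$.
- **(E3)** $\|w_t\|,\|w_t'\|\le C$.
- **(E4)** In the mini-batch case, $\|A_{\mathcal B}f\|^2\ge\|f\|^2/2$ for every set $\mathcal B$ of at least $(1-\epsilon_0)n$ common rows and every $f$ in
$$\mathcal K=\{au_0+\Pi^\top x:\ a\in\mathbb R,\ \|x\|_0\le2k\}.$$
Here $\epsilon_0>0$ is an absolute constant.

Property (E1) follows from Lemma 2(i) and $\|r_0'-r_0\|^2\sim\|u_0\|^2\chi^2_{2m}/n$. For (E2), note that $u_t$ is independent of $A_{\rm new}$ and $u_t'$ is independent of $A_{\rm old}$. By Lemma 2(i), each inequality fails with probability at most $2/n$. In the full-batch case, (E3) follows from $\|w_{t+1}\|\le\|z_{t+1}\|\le C(1+\|w_t\|)$.

In the mini-batch case, $\mathcal K$ is a union of at most $(ep/k)^{2k}$ subspaces of dimension at most $2k+1$. Fix a set $\mathcal B$ of at least $qn/2$ rows. If $C_0$ is large, Lemma 2(i) gives
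$$
0.9\,\frac{|\mathcal B|}n\|f\|^2\le\|A_{\mathcal B}f\|^2\le1.1\,\frac{|\mathcal B|}n\|f\|^2\qquad\text{for all }f\in\mathcal K,
$$
except with probability $e^{-c_0|\mathcal B|}$, where $c_0$ is absolute. For small $\epsilon_0$, a union bound gives (E4).

The same estimate applies to all batches of both runs, since they are independent of $A$ and have sizes in $[0.9qn,1.1qn]$ with probability $1-o(1)$. Thus the principal submatrix of $\eta\Pi A^\top D_tA\Pi^\top$ on $J_t\cup J_{t+1}$ has eigenvalues in $[0.8K^{-2},1.25]$. It follows that
$$
\|w_{t+1}\|\le\|(z_{t+1})_{J_t\cup J_{t+1}}\|\le(1-0.8K^{-2})\|w_t\|+C,
$$
and likewise for the primed run. This proves (E3).

On $\mathcal E$ we have $\|A_{\rm old}u_t\|\le\|A_{\rm old}u_t'\|+C\|u_t-u_t'\|$, and a symmetric bound for $A_{\rm new}u_t'$. Treating the three blocks separately gives
$$
\|r_t'-r_t\|\le C\big(\|w_t-w_t'\|+\rho_*\big).\tag{A.4}
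$$

We never condition on $\mathcal E$. We use it only to verify inequalities between quantities that have already been revealed. Whenever those inequalities hold, each conclusion below fails with conditional probability at most $e^{-c\sqrt n}$. The union of these failures over all rounds has probability $o(1)$.

**Step 2: one round.** Suppose that
$$
\Gamma_t\succeq cI,\qquad\text{and}\qquad\rho_t\ge\rho_*\ \text{ if }t\ge1.\tag{A.5}
$$
Then (E1), (E3) and (A.4) give $\|W_t\|,\|R_t\|\le C$. Apply Lemma 1 just before the last two queries of round $t$. The matrix
$$
Z=\sqrt n\,\Big[z_{t+1},\frac{z_{t+1}'-z_{t+1}}{\rho_t}\Big]=\sqrt n\,(W_t+\eta\Pi A^\top R_t)
$$
has the conditional law of $M+\eta\Pi P_{U_t}^\perp G$. Here $G$ has i.i.d. $N(0,\Gamma_t)$ rows, and $M=\sqrt n(W_t+\eta\Pi\bar A^\top R_t)$ satisfies $\|M\|_F^2\le Cp$.

By Lemma 4, $Z$ is regular for $\rho=\rho_t$ and for any one previously determined set $\mathcal I$ of size at least $cp$. In the mini-batch case take $\mathcal I=[p]$. In the full-batch case take the set of unused features
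$$
\mathcal I_t=[p]\setminus\bigcup_{s\le t}(J_s\cup J_s').
$$
We have $\mathcal I_0=[p]$, and property (c) maintains $|\mathcal I_t|\ge cp$ by induction.

The operator $\Psi$ is positively homogeneous, and its nonzero outputs have magnitude at least $\tau/K$. By (a), all nonzero entries of $w_{t+1}$ and $w_{t+1}'$ have magnitude at least $c/\sqrt n$. Properties (b) and (c) then give
$$
\frac{|J_{t+1}\triangle J_{t+1}'|}{k},\quad\|w_{t+1}-w_{t+1}'\|^2,\quad\rho_{t+1}^2\ \in\ [c\rho_t,C\rho_t].\tag{A.6}
$$
In particular $\rho_{t+1}\ge\sqrt{c\rho_0}\ge\rho_*$ for large $n$, because $m\le n/\log n$. To continue the induction, it remains to show that $\gamma^\top\Gamma_t\gamma\ge c$ for every unit vector $\gamma\in\mathbb R^2$.

**Step 3: nondegeneracy at $t=0$.** On the common rows, $R_0\gamma=\gamma_1A_{\rm com}u_0$, so $\|R_0\gamma\|\ge c|\gamma_1|$. By (E1), also $\|R_0\gamma\|\ge c|\gamma_2|-C|\gamma_1|$. Now use (A.1).

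For $t\ge1$, put
$$
f_\gamma=\gamma_1u_t+\gamma_2\frac{u_t'-u_t}{\rho_t}=\gamma_1u_0-\Pi^\top W_t\gamma .
$$
Let $Y$ be the space of vectors supported on the common rows and orthogonal to $V_{t-1}$. Then $\dim Y\ge n-m-2t$, and
$$
\gamma^\top\Gamma_t\gamma\ge\|P_YR_t\gamma\|^2=\|P_YD_tAf_\gamma\|^2.\tag{A.7}
$$

**Step 4: nondegeneracy for the full batch.** By the previous round, the set $\mathcal I_{t-1}\cap(J_t'\setminus J_t)$ has at least $cp\rho_{t-1}\ge c'p\rho_t^2$ elements. On this set, $W_t\gamma$ equals $\gamma_2w_t'/\rho_t$, so its restriction has norm at least $c|\gamma_2|$. Its restriction to $\mathcal I_{t-1}\cap J_t$, a set of size at least $cp$, has norm at least $c|\gamma_1|-C|\gamma_2|$. By (A.1),
$$
\|(W_t\gamma)_{\mathcal I_{t-1}}\|\ge c .
$$

All earlier iterates vanish on $\mathcal I_{t-1}$. So the difference between $f_\gamma$ and any element of $U_{t-1}$ has the form
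$$
\big(\Sigma^{1/2}(a\tilde w-W_t\gamma+x),\ a\sigma\big),\qquad x_{\mathcal I_{t-1}}=0 .
$$
Its norm is at least $\max\{|a|\sigma,\ c-C|a|\}\ge c'$. Hence $\|P_{U_{t-1}}^\perp f_\gamma\|\ge c$ for all unit $\gamma$.

Apply Lemma 1 at the start of round $t$. Let $Y'$ be the subspace of $Y$ orthogonal to all the vectors $\bar Af_\gamma$. Its dimension is at least $\dim Y-2\ge n/2$. Jointly in $\gamma$, the vector $P_{Y'}Af_\gamma$ has the conditional law of $P_{Y'}\tilde AP_{U_{t-1}}^\perp f_\gamma$. Lemma 2(i), applied to a $\dim Y'\times2$ Gaussian matrix, bounds its norm below by $c$ for all unit $\gamma$, except with probability $e^{-cn}$. By (A.7), $\Gamma_t\succeq cI$.

**Step 5: nondegeneracy for mini-batches.** We adapt the distance-to-a-subspace argument of Tao and Vu [21]. The last coordinate of $f_\gamma$ gives $\|f_\gamma\|\ge\sigma|\gamma_1|$, and the triangle inequality gives $\|f_\gamma\|\ge c|\gamma_2|-C|\gamma_1|$. Thus $c\le\|f_\gamma\|\le C$. Also $f_\gamma\in\mathcal K$.

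Fix $\gamma$ and condition on everything revealed before $\omega_t$. This determines $a=Af_\gamma$, and $\|a\|\le C$. All but $\epsilon_0n/2$ rows have $|a_i|\le C/\sqrt n$. The sum of $1-(P_Y)_{ii}$ over the common rows is at most $2t$, so all but $4t$ common rows have $(P_Y)_{ii}\ge1/2$. The set $\mathcal B$ of common rows with both properties therefore has at least $(1-\epsilon_0)n$ elements. By (E4), $\sum_{i\in\mathcal B}a_i^2\ge c$.

Condition also on the weights outside $\mathcal B$. The function $\varphi=\|P_YD_ta\|$ is convex and $C/\sqrt n$-Lipschitz in the remaining weights, and
$$
\mathbb E\varphi^2\ge\frac{1-q}{q}\sum_{i\in\mathcal B}(P_Y)_{ii}\,a_i^2\ge c .
$$
By Lemma 2(ii), $\mathbb E(\varphi-\operatorname{med}\varphi)^2=O(1/n)$, so the median is bounded below. The same lemma gives $\varphi\ge c$ except with probability $e^{-cn}$.

For every choice of weights, $\varphi$ is $C$-Lipschitz in $\gamma$. A net of constant size therefore extends the bound to all unit $\gamma$. By (A.7), $\Gamma_t\succeq cI$, with $c$ independent of $t$.

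**Step 6: solving the recursion.** Steps 2–5 establish (A.6) for all $t<T$. In the mini-batch case, the constants of a round depend only on those in (E1)–(E4), so they do not depend on $t$. In the full-batch case, take the worst constants over the $T$ rounds. We may assume $c\le1\le C$. Induction on $c\rho_t\le\rho_{t+1}^2\le C\rho_t$ gives
$$
c\,\rho_0^{2^{-t}}\le\rho_t\le C\rho_0^{2^{-t}}.
$$
Since $\rho_0^{2^{-(t-1)}}=(m/n)^{2^{-t}}$, substituting into (A.6) proves (1). ∎

### B.3 Proof of Corollary 1

Given the two iterates, the test residuals $e,e'$ are centered and jointly Gaussian. The loss difference is $\frac12(e-e')(e+e')$. On the event used in B.2, the first factor has standard deviation of order $\|w_t-w_t'\|$. By (E3), the second has standard deviation in $[2\sigma,C]$.

Cauchy–Schwarz and (1) give the upper bound. Each factor exceeds a quarter of its standard deviation in magnitude with probability at least $0.8$. Both do so with probability at least $0.6$, which gives the lower bound. ∎

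### B.4 Proof of Theorem 3

Here $A$ consists only of the $n$ rows of $S$. We write $\tilde O(a)$ for a quantity bounded by $a\log^Cn$ with probability $1-o(1)$. Entrywise bounds are uniform over the indices concerned.

Apply Step 4 of B.2 with $\gamma=(1,0)$ and $m=\lfloor\sqrt n\rfloor$. For this $m$, the event $\mathcal E$ has probability $1-o(1)$ with fixed constants. Thus, with probability $1-o(1)$, each of $u_0,\dots,u_t$ is bounded and lies at distance at least $c$ from the span of its predecessors.

**A representation by independent Gaussians.** Let $\alpha_0,\alpha_1,\dots$ and $\beta_0,\beta_1,\dots$ be the Gram–Schmidt orthonormalizations of $(u_s)$ and $(Au_s)$. Reveal $A\alpha_0,A^\top\beta_0,A\alpha_1,\dots$ in this order. Lemma 1 gives
$$
A\alpha_s=\chi_s\beta_s+\sum_{j<s}\langle g_j,\alpha_s\rangle\beta_j,\qquad A^\top\beta_s=\chi_s\alpha_s+g_s-\sum_{j\le s}\langle g_s,\alpha_j\rangle\alpha_j .
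$$
Here $n\chi_s^2$ is chi-square with $n-s$ degrees of freedom, and the $g_s$ are i.i.d. $N(0,I_{p+1}/n)$. The component of $g_s$ along $\alpha_0,\dots,\alpha_s$ is supplied by auxiliary randomness.

Let $\Theta_t$ consist of $\chi_0,\dots,\chi_t$ and the Gram matrix of $(u_s,g_s)_{s\le t}$. The display shows that
$$
z_{t+1}=a\tilde w+\sum_{s\le t}(a_sw_s+b_s\Pi g_s),\qquad b_t=\eta\chi_t\langle u_t,\alpha_t\rangle\ge c.\tag{A.8}
$$
The coefficients are smooth functions of $\Theta_t$ wherever the Gram matrix of the $u_s$ is positive definite. So are $F(w_t)=\|u_t\|^2/2$ and $F_S(w_t)=\|Au_t\|^2/2$. With probability $1-o(1)$, $\Theta_t$ lies in a fixed compact subset of that region.

**Induction hypothesis.** For each $s\le t$ there is a vector $\bar w_s$ with the following properties.

1. Its $j$-th entry is a deterministic function of $(g_{l,j})_{l<s}$, bounded in magnitude by $C(|\tilde w_j|+\sum_{l<s}|g_{l,j}|)$.
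2. We have $\|w_s\|_\infty=\tilde O(n^{-1/2})$, and $w_{s,j}-\bar w_{s,j}=\tilde O(1/n)$ outside a set of $\tilde O(\sqrt n)$ indices.

This holds for $t=0$ with $\bar w_0=0$.

**The hypothesis implies the theorem at time $t$.** Replacing each $w_s$ by $\bar w_s$ changes the Gram entries by at most
$$
p\cdot\tilde O(n^{-3/2})+\tilde O(\sqrt n)\cdot\tilde O(1/n)=\tilde O(n^{-1/2}).
$$
After this replacement, each Gram entry is a sum of independent terms with total variance at most $n^{-1}\log^Cn$. Also $\chi_s=1+\tilde O(n^{-1/2})$. By Chebyshev's inequality, $\Theta_t$ is within $\tilde O(n^{-1/2})$ of a deterministic point. By smoothness, the same holds for both risks and for the coefficients in (A.8).

**Induction step.** Define $\bar z$ by (A.8), using the deterministic coefficients and the vectors $\bar w_s$. Then $\|z_{t+1}\|_\infty=\tilde O(n^{-1/2})$, and $z_{t+1,j}-\bar z_j=\tilde O(1/n)$ outside $\tilde O(\sqrt n)$ indices.

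The entries of $\sqrt n\,\bar z$ are independent and have bounded average second moment. Each is the sum of a Gaussian with variance of order $1$, coming from $g_t$, and an independent variable. Consequently, the function
$$
\Phi(s)=\frac1p\sum_j\mathbb P\big(\sqrt n|\bar z_j|>s\big)
$$
satisfies $-\Phi'\le C$ on $(0,\infty)$, and $-\Phi'$ is bounded below on bounded intervals. The solution $\bar\tau$ of $\Phi(\bar\tau)=k/p$ lies in $[c,C]$.

Apply Hoeffding's inequality to the numbers of entries of $\sqrt n|\bar z|$ above $\bar\tau\pm n^{-1/2}\log^{C'}n$. For large $C'$, the expected counts differ from $k$ by more than both their fluctuations and the number of exceptional indices. The offset also dominates the entrywise errors. Hence $\sqrt n\,\tau(z_{t+1})=\bar\tau+\tilde O(n^{-1/2})$.

By Hoeffding's inequality and $-\Phi'\le C$, only $\tilde O(\sqrt n)$ entries of $\sqrt n|\bar z|$ lie within $\tilde O(n^{-1/2})$ of $\bar\tau$. Therefore
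$$
\bar w_{t+1,j}=\bar z_j\,\mathbf 1\{\sqrt n|\bar z_j|>\bar\tau\}
$$
satisfies the hypothesis at time $t+1$. ∎
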